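# Approximation Guarantees for the Coordinate-Exchange Algorithm in Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multifactor experiment, each of $k$ runs assigns a level to each of $m$ factors. The D-optimal design problem asks for the runs that maximize the determinant of the information matrix of a linear model with $d$ parameters. Fedorov's exchange method is known to have efficiency at least $1-d/k$, but it searches all possible runs, whose number is exponential in $m$. The usual substitute is coordinate exchange, which changes one level of one run at a time. We give what are, to our knowledge, its first approximation guarantees. They hold for every nonsingular local optimum on a product design region.

For main-effects models, the efficiency is at least $(k-2d)/(k+1)$. For hierarchical models with interactions of order $r\ge2$, it is $1-O(rd/k)$ once $k\ge C_rd^{r+2}$. For the full quadratic model, it is $1-d^{O(1)}/k$ on the cube, and at least $1-3d/k$ on the three-level grid once $k$ exceeds a fixed polynomial in $d$. A superlinear requirement on $k$ is necessary for hierarchical models. For each $r\ge3$, we construct models of order $r$ that have local optima with $k=\tilde\Theta(d^{2-2/r})$ and efficiency only $\tilde O(d/k)$.

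**Keywords:** Optimal Design, D-optimal design, Coordinate Exchange, Local Search, Factorial Models, Response Surfaces.

## 1. Introduction

Many designed experiments study several factors at once. Factor $j\in[m]$ has a compact set of levels $\Omega_j$, and a *run* is a point of $\Omega=\Omega_1\times\dots\times\Omega_m$. The mean response is an unknown element of a $d$-dimensional space $F$ of continuous functions on $\Omega$, called the *model*. Let $\phi:\Omega\to\mathbb R^d$ list a basis of $F$. Under independent noise of unit variance, the least squares estimate from runs $x^1,\dots,x^k$ has covariance $X^{-1}$, where
$$X=\sum_{i=1}^k\phi(x^i)\phi(x^i)^\top .$$

**D-DESIGN:** Choose $k$ runs, with repetitions allowed, to maximize $\det X$. The *efficiency* of a design is $(\det X/\det X_{\rm opt})^{1/d}$, where $X_{\rm opt}$ comes from an optimal choice. It does not depend on the basis.

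Fedorov's method (Fedorov, 1972) repeatedly replaces one run by any point of $\Omega$ that increases the determinant. Madan, Singh, Tantipongpipat and Xie (2019) proved that all its local optima have efficiency at least $(k-d+1)/k$. In multifactor problems, however, its neighborhood is too large to enumerate. A quadratic model in 30 three-level factors has 496 parameters and $3^{30}$ possible runs.

The *coordinate-exchange algorithm* of Meyer and Nachtsheim (1995) was introduced for this reason, and it has become a standard method in design software (Goos and Jones, 2011). An *exchange* alters a single coordinate of a single run. Each run then has at most $\sum_j|\Omega_j|$ alternatives instead of $\prod_j|\Omega_j|$. We ask how much is lost by this exponential reduction of the neighborhood.

Some assumption on the model is needed. Let $\Omega=\{1,2\}^2$ and let $F$ be spanned by the indicators of $(1,1)$ and $(2,2)$. Placing $k-1$ runs at the first point and one at the second gives a local optimum of efficiency $O(k^{-1/2})$. We show that this failure does not occur for the standard multifactor models.

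### 1.1. Our Results and Contributions

Call a design *stable* if $X$ is nonsingular and no exchange multiplies $\det X$ by more than $1+k^{-2}$. Every nonsingular local optimum is stable.

**Hierarchical models.** For each factor, fix any space $F_j$ of continuous functions on $\Omega_j$ that contains the constants and has dimension $n_j+1\ge2$. Fix a downward closed family $\mathcal A$ of subsets of $[m]$ that contains all singletons. The associated *hierarchical model* is
$$F=\operatorname{span}\Big\{\prod_{j\in A}g_j(x_j):\ A\in\mathcal A,\ g_j\in F_j\Big\},$$
and its *order* is $r=\max_{A\in\mathcal A}|A|$. Examples include factorial models with any numbers of levels, additive polynomial or spline models, and their tensor products. Models of order one are called *main-effects models*.

**Theorem 1** *In a main-effects model with $k>2d$, every stable design has efficiency at least $\frac{k-2d}{k+1}$.*

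**Theorem 2** *In a hierarchical model of order $r\ge2$ with $k\ge 2400\,r^3(24r)^r\,d^{r+2}$, every stable design has efficiency at least $1-\frac{50rd}{k}$.*

**Response surfaces.** The *full quadratic model* consists of all polynomials of total degree at most two. It is not hierarchical in the above sense, since it contains $x_1^2$ and $x_1x_2$ but not $x_1^2x_2$. It requires a different argument.

**Theorem 3** *There is an absolute constant $C$ with the following property. Consider the full quadratic model on $L^m$, where $m\ge2$ and $L=-L$ is a closed set with $\{-1,0,1\}\subseteq L\subseteq[-1,1]$.*

1. *Every stable design has efficiency at least $1-m^C/k$.*
2. *If $L=\{-1,0,1\}$ and $k\ge m^C$, every stable design has efficiency at least $1-3d/k$.*

**Bad local optima.** For Fedorov's method, a large ratio $k/d$ always suffices. For coordinate exchange this is false, even with three factors.

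**Theorem 4** *Fix $r\ge3$. For infinitely many $d$, there is a hierarchical model of order $r$, with $r$ factors and finitely many levels, that has a nonsingular local optimum with*
$$k=\Theta\big(d^{2-2/r}/\log^5d\big)\qquad\text{and efficiency}\qquad O\big(d\log^2d/k\big).$$

Thus, for each fixed order $r\ge3$, the worst-case number of runs beyond which all local optima are nearly optimal is polynomial but superlinear in $d$. We do not determine the exponent, and we leave open whether a linear number suffices at order two. The thresholds in Theorems 2 and 3 are far above practical run sizes. The spaces $F_j$ in Theorem 4 are constructed for the purpose.

**Techniques.** The analysis of Fedorov's method bounds the prediction variance at every point of $\Omega$ by trying that point in a swap. Coordinate exchange never tries most points. We instead apply one move to all runs and sum the resulting inequalities. This shows that $X$ is almost invariant under a group of linear maps.

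For hierarchical models, the group is a product of orthogonal groups, although $\Omega$ itself may have no symmetry. For the quadratic model, moves that copy one coordinate into another force the squared coordinates to be positively correlated. This correlation then forces the prediction variance to be almost constant on the three-level grid.

### 1.2. Related Work

**Explicit candidate sets.** The closest work is Madan et al. (2019). We borrow from it the use of the determinant update formula and the summation of local optimality conditions over the design. Lau and Zhou (2022) extended the analysis of Fedorov's method. Rounding algorithms were given by Singh and Xie (2020), Allen-Zhu et al. (2021) and Nikolov et al. (2022). All of these take a list of candidate runs as input.

**Large candidate sets.** Pillai et al. (2024) treat exponentially large candidate sets through a pricing problem that searches for an improving run. Ahipaşaoğlu et al. (2025) combine column generation with local search. Harman et al. (2021) use coordinate moves to compute fractional designs. We know of no earlier bound on the efficiency of all coordinate-wise local optima.

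**Classical tools.** We use the equivalence theorem of Kiefer and Wolfowitz (1960). The optimality of product measures for hierarchical models is classical (see Schwabe, 1996). So is the symmetrization of designs (Pukelsheim, 2006). Our inequality for commuting projections is the Hilbert space form of the Efron–Stein inequality. A result in a similar spirit to ours is that the frame potential has no spurious local minima (Benedetto and Fickus, 2003).

### 1.3. Organization

Section 2 describes the algorithm and proves Theorems 1 and 2. Section 3 proves Theorem 3, and Section 4 proves Theorem 4.

## 2. Coordinate Exchange for Hierarchical Models

### 2.1. Coordinate-Exchange Algorithm

> **Algorithm 1** Coordinate exchange for D-DESIGN
>
> **Input:** runs $x^1,\dots,x^k\in\Omega$ with $X$ nonsingular.
>
> **While** changing some $x^i_j$ to another level in $\Omega_j$ multiplies $\det X$ by more than $1+k^{-2}$, make such a change.
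>
> **Return** the runs.

From a design of efficiency $e_0$, the algorithm reaches a stable design after at most $2k^2d\ln(1/e_0)$ exchanges.

**Notations:**

- $K=X^{-1}$ and $M=X/k$.
- $\tau(x)=\phi(x)^\top K\phi(x)$, $\tau_i=\tau(x^i)$ and $\theta=\max_i\tau_i$.
- $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|$ the Euclidean norm.

We have $0\le\tau_i\le1$ and $\sum_i\tau_i=d$, so $\theta\ge d/k$.

Suppose a run $x$ is replaced by $y$. Put $\Delta=\phi(y)-\phi(x)$, $s=\phi(x)^\top K\Delta$ and $q=\Delta^\top K\Delta$, so that $\tau(y)-\tau(x)=2s+q$. By the matrix determinant lemma, $\det X$ is multiplied by
$$(1-\tau(x))(1+\tau(y))+\big(\phi(x)^\top K\phi(y)\big)^2=(1+s)^2+(1-\tau(x))q. \tag{1}$$
By Cauchy–Schwarz, this factor is at most one whenever $\tau(y)\le\tau(x)$. In a stable design, every exchange satisfies
$$2s+(1-\tau(x))q\le k^{-2},\qquad\text{equivalently}\qquad \tau(y)-\tau(x)\le\tau(x)q+k^{-2}. \tag{2}$$

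For positive definite $d\times d$ matrices, define
$$J(A,B)=\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)-2d.$$
This quantity is unchanged when the same congruence is applied to $A$ and $B$.

**Lemma 5** *With $J=J(A,B)$, we have*
$$\|\log A-\log B\|_F^2\le J,\qquad \|A-B\|_F^2\le\|A\|\|B\|J,\qquad A\succeq e^{-\sqrt J}B.$$

**Proof** Let $(a_p,u_p)$ and $(b_t,v_t)$ be orthonormal eigensystems of $A$ and $B$. Then
$$J=\sum_{p,t}\langle u_p,v_t\rangle^2\frac{(a_p-b_t)^2}{a_pb_t},\qquad \|f(A)-f(B)\|_F^2=\sum_{p,t}\langle u_p,v_t\rangle^2(f(a_p)-f(b_t))^2 .$$
The first two claims follow, using $\ln^2(a/b)\le(a-b)^2/(ab)$. For the third, apply the first to $B^{-1/2}AB^{-1/2}$ and $I$. ∎

### 2.2. Relaxations

The fractional relaxation maximizes $\det\mathbb E_\xi[\phi\phi^\top]$ over probability measures $\xi$ on $\Omega$. The Kiefer–Wolfowitz theorem states that an optimal matrix $M^\star$ satisfies $\phi(x)^\top(M^\star)^{-1}\phi(x)\le d$ for all $x\in\Omega$.

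Apply this theorem to each $F_j$ separately. We obtain a measure $\nu_j$ on $\Omega_j$ and a basis $(1,f_j)$ of $F_j$, with $f_j:\Omega_j\to\mathbb R^{n_j}$, such that
$$\mathbb E_{\nu_j}f_j=0,\qquad \mathbb E_{\nu_j}f_jf_j^\top=I,\qquad |f_j|^2\le n_j\ \text{ on }\Omega_j.$$
These measures are used only in the analysis. For a hierarchical model, we take the basis
$$\phi(x)=\bigoplus_{A\in\mathcal A}\ \bigotimes_{j\in A}f_j(x_j). \tag{3}$$
Block $A$ has dimension $n_A=\prod_{j\in A}n_j$ and squared norm at most $n_A$. Hence every design has $\operatorname{tr}M\le d$ and $\det M\le1$. In this basis, the efficiency is therefore at least $(\det M)^{1/d}$.

Let $P_j$ be the projection onto the coordinates that involve factor $j$, and let $d_j\ge1$ be its rank. Then $\sum_jd_j\le rd$. We will repeatedly use
$$\sum_i\phi(x^i)^\top KP_j\phi(x^i)=\operatorname{tr}(KP_jX)=d_j. \tag{4}$$

### 2.3. Main-Effects Models

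**Proof** [Theorem 1] Fix $j$. Let $K_j$ be the diagonal block of $K$ belonging to $f_j$, and write $|v|_j^2=v^\top K_jv$ and $v_i=f_j(x^i_j)$.

For a level $y\in\Omega_j$, consider for each $i$ the exchange that sets $x^i_j$ to $y$. Since $\sum_i\phi(x^i)$ is the intercept column of $X$, the vector $K\sum_i\phi(x^i)$ vanishes outside the intercept coordinate. Together with (4), this gives $\sum_is_i=-n_j$. Summing (2) yields
$$\sum_i(1-\tau_i)\,|f_j(y)-v_i|_j^2\le2n_j+1/k .$$
Let $c$ be the mean of the $v_i$ with weights $1-\tau_i$, and let $\rho=\max_y|f_j(y)-c|_j^2$. The weights sum to $k-d$, so
$$(k-d)\rho+\sum_i(1-\tau_i)|v_i-c|_j^2\le2n_j+1/k .$$

The matrix $K_j^{-1}$ is the residual Gram matrix when the columns of factor $j$ are regressed on all other columns, including the constant. Hence $K_j^{-1}\preceq\sum_i(v_i-c)(v_i-c)^\top$, and $\sum_i|v_i-c|_j^2\ge n_j$. Also $\sum_i\tau_i|v_i-c|^2_j\le d\rho$. It follows that $(k-2d)\rho\le n_j+1/k$, and therefore
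$$\operatorname{tr}K_j\le\mathbb E_{\nu_j}|f_j-c|_j^2\le\rho\le n_j\,\frac{k+1}{k(k-2d)} .$$

Let $K'$ be $K$ with the intercept row and column deleted. Then $\det X=k/\det K'$. The AM–GM inequality for the eigenvalues of $K'$ gives $\det M\ge\big(\frac{k-2d}{k+1}\big)^{d-1}$. ∎

### 2.4. Models with Interactions

Our main move *resamples* coordinate $j$ of a run from $\nu_j$. Let $\psi_i=P_j\phi(x^i)$, and let $\psi_i'$ be its value after resampling. Since $\mathbb E\psi_i'=0$, equation (4) gives $\sum_i\mathbb Es_i=-d_j$. Summing (2), we obtain
$$\sum_i(1-\tau_i)\,\mathbb Eq_i\le2d_j+1/k,\qquad\text{where }\ \mathbb Eq_i=\psi_i^\top K\psi_i+\mathbb E\,\psi_i'^\top K\psi_i'. \tag{5}$$

The first lemma is a crude bound on $\tau$. We state it in a form that also covers the quadratic model. A *submodel* is spanned by a subset of the coordinates of (3) that involves every factor and is closed under deleting a factor from a product. Equations (4) and (5) hold for submodels with the same proofs.

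**Lemma 6** *Consider a submodel of a hierarchical model of order $r$ and dimension $D$. Let $\Gamma=4(24r)^rD^{r+1}$. If $k\ge\Gamma$, every stable design for the submodel satisfies $\tau(y)\le\Gamma/k$ for all $y\in\Omega$.*

For the full hierarchical model, write $P_j\phi(x)=f_j(x_j)\otimes\chi_j(x)$. Here $\chi_j$ is a subvector of $\phi$ that contains the constant and does not depend on $x_j$. Let $G_j=\frac1k\sum_i\chi_j(x^i)\chi_j(x^i)^\top$, which is a principal submatrix of $M$. After coordinate $j$ is resampled in every run, the expected normalized information matrix is
$$M_j=M^{0}_j\oplus(I_{n_j}\otimes G_j), \tag{6}$$
where $M_j^0$ is the submatrix of $M$ on the coordinates that do not involve $j$. Define $J_j=J(M,M_j)$ and
$$w_j=d-\operatorname{tr}(M_j^{-1}M)=\frac1k\sum_i\big(n_j-|f_j(x^i_j)|^2\big)\,\chi_j(x^i)^\top G_j^{-1}\chi_j(x^i)\ \ge0. \tag{7}$$

**Lemma 7** *Consider a stable design in a hierarchical model of order $r\ge2$. Suppose that $\eta:=\sqrt{6rd\theta}\le1/(10r)$. Then:*

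1. $\sum_j(J_j+w_j)\le\eta^2$.
2. $\|\log M\|\le5r\eta$.
3. $\|\log M\|_F^2\le\sum_jJ_j-5r\eta\ln\det M$.

We first derive the theorem from these two lemmas.

**Proof** [Theorem 2] With $D=d$, the hypothesis reads $k\ge600r^3d\,\Gamma$. Lemma 6 then gives $\eta\le1/(10r)$, and Lemma 7 gives $\frac12I\preceq M\preceq2I$. Consequently $\tau\le2d/k$ on all of $\Omega$. This improves the bound on $\eta$ to
$$\eta^2\le\frac{12rd^2}{k},\qquad\zeta:=5r\eta\le\frac{18r^{3/2}d}{\sqrt k}\le\frac1{65rd}.$$

We next show that $\operatorname{tr}M$ is close to $d$. For every exchange, $q\le8d/k$, so (2) gives $k\tau(y)-k\tau(x)\le17d^2/k$. Moreover, $|k\tau(x)-|\phi(x)|^2|\le2\zeta d$ on $\Omega$. Resampling coordinate $j$ increases $|\phi|^2$ in expectation by $(n_j-|f_j|^2)|\chi_j|^2$, and $|\chi_j|\ge1$. Thus $\rho_{ij}:=|f_j(x^i_j)|^2/n_j$ satisfies
$$0\le1-\rho_{ij}\le4\zeta d+17d^2/k\le1/(2r).$$
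A product of at most $r$ of these numbers is at least $1/2$, so $n_j|\chi_j(x^i)|^2\ge d_j/2$. Since $G_j\preceq2I$, equation (7) gives $w_j\ge\frac{d_j}{4k}\sum_i(1-\rho_{ij})$. Therefore
$$d-\operatorname{tr}M=\frac1k\sum_i\sum_An_A\Big(1-\prod_{j\in A}\rho_{ij}\Big)\le\frac1k\sum_i\sum_jd_j(1-\rho_{ij})\le4\sum_jw_j .$$

Finally, $e^z\le1+z+z^2$ for $|z|\le1$. Part 3 of Lemma 7 then gives
$$\operatorname{tr}M\le d+(1-\zeta)\ln\det M+\sum_jJ_j .$$
The last two displays imply $-(1-\zeta)\ln\det M\le4\eta^2\le48rd^2/k$. Hence $(\det M)^{1/d}\ge1-50rd/k$. ∎

We now prove the lemmas. The difficulty in Lemma 6 is that (5) says little about runs with $\tau_i$ close to one.

**Proof** [Lemma 6] Index the coordinates of (3) by vectors $a\in\prod_j\{0,\dots,n_j\}$, where $a_j=0$ means that factor $j$ is absent. Let $|a|$ count the nonzero entries. View a function $g$ in the submodel as a multi-affine polynomial in the vectors $f_j(x_j)$, and let $\partial_ag$ be its formal derivative in the variables selected by $a$. This derivative also lies in the submodel. Define
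$$N(x)=\sum_a(\partial_ag(x))^2,\qquad N^*=\max_\Omega N,\qquad S_t=\sum_i\sum_{|a|=t}(\partial_ag(x^i))^2 .$$

*Comparing two points.* Taylor's formula writes $\partial_ag(y)$ as a combination of the values $\partial_{a+b}g(x)$, over $b$ with support disjoint from that of $a$. The squares of the coefficients sum to at most
$$\sum_{A\in\mathcal A}\prod_{j\in A}|f_j(y_j)-f_j(x_j)|^2\le4^rD .$$
Each index can be written as $a+b$ in at most $2^r$ ways. By Cauchy–Schwarz, $N(y)\le8^rD\,N(x)$ for all $x,y\in\Omega$. Summing over the runs gives
$$kN^*\le8^rD\sum_{t=0}^rS_t. \tag{8}$$

*Bounding the derivatives.* Let $Z=\sum_j\sum_i(1-\tau_i)\mathbb E\psi_i'\psi_i'^\top$, where the $j$th term resamples coordinate $j$. By (5), $\operatorname{tr}(KZ)\le B:=3rD$, and so $Z\preceq BX$. For a function $h$ in the submodel, this says that
$$\sum_i(1-\tau_i)\sum_{|a|=1}(\partial_ah(x^i))^2\le B\sum_ih(x^i)^2 .$$
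Apply this to every derivative of $g$ of order $t-1$ and add the results. Since $\sum_i\tau_i\le D$, we get $S_t\le BS_{t-1}+DN^*$. Hence
$$\sum_{t=0}^rS_t\le2B^rS_0+4B^{r-1}DN^* .$$
Substituting in (8) gives $kN^*\le\frac\Gamma2S_0+\frac\Gamma{3r}N^*$. Since $k\ge\Gamma$, it follows that $g(y)^2\le N^*\le\Gamma S_0/k$. This proves the lemma, because $\tau(y)=\max_{g\ne0}g(y)^2/\sum_ig(x^i)^2$. ∎

**Proof** [Lemma 7] The hypothesis implies $\theta\le1/2$. By the definitions and (5),
$$J_j+w_j=\operatorname{tr}(M^{-1}M_j)-d=\sum_i\mathbb E(2s_i+q_i)\le\frac{2d_j+1/k}{1-\theta}-2d_j\le6\theta d_j .$$
Summing over $j$ proves part 1.

The orthogonal group $O(n_j)$ acts on (3) by rotating the tensor factor $f_j$ wherever it occurs. Let $\Pi_j$ average a symmetric matrix over conjugation by this group. The maps $\Pi_j$ are commuting orthogonal projections for the Frobenius inner product. Their product $\Pi$ erases the off-diagonal blocks and replaces each diagonal block by the scalar matrix of equal trace. Since the projections commute, $\mathrm{id}-\Pi\preceq\sum_j(\mathrm{id}-\Pi_j)$.

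By (6), $M_j$ commutes with the action of $O(n_j)$, and hence so does $\log M_j$. With $Y=\Pi(\log M)$, Lemma 5 gives
$$\|\log M-Y\|_F^2\le\sum_j\|\log M-\Pi_j\log M\|_F^2\le\sum_j\|\log M-\log M_j\|_F^2\le\sum_jJ_j\le\eta^2. \tag{9}$$

It remains to bound the diagonal matrix $Y$. Block $A$ of $M$ has trace at most $n_A$, so Jensen's inequality gives $Y\preceq0$. Thus $\log M\preceq\eta I$.

For the lower bound, Lemma 5 gives $M\succeq e^{-\eta}M_j$. By (6), each diagonal entry of $M$ that involves factor $j$ is therefore at least $e^{-\eta}$ times the entry with that factor deleted. The intercept entry equals one, so $M_{aa}\ge e^{-r\eta}$ for every $a$.

Let $z$ be a random eigenvalue of $\log M$, drawn from the spectral measure of the coordinate vector $e_a$. Then $M_{aa}=\mathbb Ee^z$, and (9) gives $\mathbb E|z-Y_{aa}|\le\eta$. The exponential is 2-Lipschitz on $(-\infty,\eta]$, so
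$$e^{Y_{aa}}\ge e^{-r\eta}-2\eta\ge1-(r+2)\eta .$$
Hence $Y_{aa}\ge-2(r+2)\eta$, and $\|\log M\|\le(2r+5)\eta\le5r\eta$. This is part 2.

Finally, $\|Y\|_F^2\le-5r\eta\operatorname{tr}Y=-5r\eta\ln\det M$. Part 3 follows from (9) and the Pythagorean theorem. ∎

## 3. Coordinate Exchange for the Quadratic Model

In this section $\phi(x)=(1,(x_j^2)_j,(x_j)_j,(x_jx_l)_{j<l})$ and $d=(m+1)(m+2)/2$. The letter $P$ denotes a bound of the form $m^c$, where the absolute constant $c$ may change between occurrences. Part 1 of Theorem 3 is vacuous for $k\le m^C$, so we may assume that $k$ exceeds any such bound. Unless stated otherwise, $\mathbb E$ averages over a uniformly chosen run.

For a nonsingular moment matrix $N$, write $\kappa_N(x)=\phi(x)^\top N^{-1}\phi(x)$. Given a random vector $z\in\{0,1\}^m$, its *signed matrix* is the moment matrix of $(\pm z_1,\dots,\pm z_m)$ with independent uniform signs.

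The first lemma reduces a stable design to a distribution of this form. The second analyzes such distributions.

**Lemma 8** *Let $z$ be obtained from a random run of a stable design by rounding each $x_j^2$ to a nearest point of $\{0,1\}$. Let $N$ be its signed matrix. Then:*

1. *$N\succeq I/P$, $\ \|M-N\|\le P/\sqrt k$, and $|\ln\det M-\ln\det N|\le P/k$.*
2. *With $N$ held fixed, each of the moves $z_j\leftarrow0$, $\ z_j\leftarrow1$ and $z_j\leftarrow z_l$ increases $\mathbb E\kappa_N(z)$ by at most $P/k$.*

**Lemma 9** *For this matrix $N$, write*
$$\kappa_N(z)=a_0+\sum_ja_jz_j+\sum_{j<l}b_{jl}z_jz_l\qquad\text{on }\{0,1\}^m .$$
*Then $|a_0-d|$, all $|a_j|$ with $j\in[m]$, and all $|b_{jl}|$ are at most $P/k$.*

We need an explicit formula. Suppose $N$ is the moment matrix of a distribution that is invariant under sign changes. Put $y_j=x_j^2$. Under that distribution, let $p_j$ and $p_{jl}$ be the means of $y_j$ and $y_jy_l$, let $\Sigma$ be the covariance matrix of $y$, and let $H=\Sigma^{-1}$. Since $N$ is block diagonal,
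$$\kappa_N(x)=1+(y-p)^\top H(y-p)+\sum_j\frac{y_j}{p_j}+\sum_{j<l}\frac{y_jy_l}{p_{jl}}. \tag{10}$$
The matrix $H$ is a principal submatrix of $N^{-1}$. Thus $N\succeq I/P$ implies $\Sigma\succeq I/P$.

**Proof** [Theorem 3] By (10), $\kappa_N$ is convex in each $y_j$, so its maximum is attained with $y\in\{0,1\}^m$. Lemma 9 gives $\kappa_N\le d+P/k$ on $[-1,1]^m$. If $M^\star$ is the optimum of the fractional relaxation, then
$$\ln\det M^\star-\ln\det N\le\gamma:=\operatorname{tr}(N^{-1}M^\star)-d\le P/k .$$
Together with Lemma 8, this proves part 1.

For part 2, we first sharpen the bound on $\gamma$. Now $y$ takes values in $\{0,1\}^m$, and $\gamma$ is the difference between the means of $\kappa_N$ under the two distributions. Lemma 9 gives $\gamma\le(P/k)\|M^\star-N\|_F$. The Kiefer–Wolfowitz theorem gives $\operatorname{tr}((M^\star)^{-1}N)\le d$, so $J(N,M^\star)\le\gamma$. By Lemma 5, $\|M^\star-N\|_F^2\le P\gamma$. Hence $\gamma\le P/k^2$.

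Next we compare $M$ with $N$. Let $S_j$ be the diagonal matrix that describes the effect of $x_j\mapsto-x_j$ on $\phi$. It has $m$ negative entries. For this move, the calculation in (4) gives $\sum_is_i=-2m$. By (2),
$$u_j:=\operatorname{tr}(M^{-1}S_jMS_j)-d=\sum_i(2s_i+q_i)\le\frac{4m\theta+1/k}{1-\theta}.$$
Lemmas 8 and 9 give $k\theta\le d+P/\sqrt k$. Since $8d=4m^2+12m+8$, we obtain $\sum_ju_j\le8d^2/k$.

On the three-level grid, $N$ is exactly the average of $M$ over sign changes. Let $R=N^{-1/2}MN^{-1/2}-I$. Then $\|R\|\le0.05$, and the average of $R$ over sign changes is zero. So $\operatorname{tr}R=0$, and every nonzero entry of $R$ is negated by conjugation with some $S_j$. Since $N$ commutes with $S_j$, we have $J(I+R,I+S_jRS_j)=J(M,S_jMS_j)=2u_j$. Lemma 5 now gives
$$4\|R\|_F^2\le\sum_j\|R-S_jRS_j\|_F^2\le1.05^2\cdot16d^2/k .$$
Therefore $\ln\det M-\ln\det N\ge-0.55\|R\|_F^2\ge-2.5d^2/k$. Combining this with $\gamma\le P/k^2$ gives $\ln\det M^\star-\ln\det M\le3d^2/k$, which proves part 2. ∎

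**Proof** [Lemma 8] Let $\nu_j$ be uniform on $\{-1,0,1\}$, and let
$$f_j(t)=\big(\sqrt{3/2}\,t,\ (3t^2-2)/\sqrt2\big).$$
These functions are centered and orthonormal, and $|f_j(t)|^2=2-\frac92t^2(1-t^2)\le2$. The quadratic model is a submodel of the corresponding hierarchical model with all pairwise interactions, which has $D=2m^2+1$. Lemma 6 gives $\kappa_M=k\tau\le P$ on $\Omega$.

Average this bound over $\bigotimes_j\nu_j$. The changes of basis between monomials and the orthonormal products have bounded entries in both directions, so $M\succeq I/P$. Also, by (2), every exchange satisfies
$$\kappa_M(x')-\kappa_M(x)\le P/k. \tag{11}$$

*Removing the signs.* Averaging (11) over the runs, for the move $x_j\mapsto-x_j$, gives $J(M,S_jMS_j)\le P/k$. Let $\bar M$ be the average of $M$ over all sign changes, and let $E=M-\bar M$. Then $\bar M\succeq I/P$, and Lemma 5 gives $\|E\|\le P/\sqrt k$. Since $\operatorname{tr}(\bar M^{-1}E)=0$, we have $|\ln\det M-\ln\det\bar M|\le P/k$. Expanding the inverse gives, uniformly on the cube,
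$$|\kappa_M-\kappa_{\bar M}-\omega|\le P/k,\qquad\text{where }\ \omega=-\phi^\top\bar M^{-1}E\bar M^{-1}\phi .$$

Call a monomial *odd* if at least one of its exponents is odd. The polynomial $\omega$ averages to zero over sign changes. It is therefore a combination of odd monomials of degree at most four, with coefficients of size at most $P/\sqrt k$. The mean of each such monomial is an entry of $E$. Hence $|\mathbb E\omega|\le P/k$.

Consider the following four randomized exchanges, with uniform signs:

- $x_j\leftarrow0$;
- $x_j\leftarrow\pm1$;
- $x_j\leftarrow\pm x_l$, for a given $l\ne j$;
- $x_j\leftarrow\pm1$ with probability $x_j^2$, and $x_j\leftarrow0$ otherwise.

In conditional expectation, each of them sends an odd monomial either to zero or to an odd monomial of no larger degree. So $|\mathbb E\omega|\le P/k$ also holds after the move. By (11), each move increases $\mathbb E\kappa_{\bar M}$ by at most $P/k$.

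*Rounding.* By (10) for $\bar M$, the increase from the fourth move equals $H_{jj}\,\mathbb E[y_j(1-y_j)]$. Since $H_{jj}\ge1/\Sigma_{jj}\ge1$,
$$\mathbb E|z_j-y_j|\le2\,\mathbb E[y_j(1-y_j)]\le P/k .$$
Thus $\|N-\bar M\|\le P/k$, which proves part 1. It also gives $|\kappa_N-\kappa_{\bar M}|\le P/k$ on the cube. Both functions are $P$-Lipschitz in $y$, so the bounds for the first three moves imply part 2. ∎

**Proof** [Lemma 9] We use (10) for $N$, so that $b_{jl}=b_{lj}=1/p_{jl}+2H_{jl}$.

*Copying coordinates.* Let $\sigma$ swap coordinates $j$ and $l$. The expected increases from the moves $z_j\leftarrow z_l$ and $z_l\leftarrow z_j$ add up to
$$\mathbb E[\kappa_N(\sigma z)-\kappa_N(z)]+b_{jl}\Pr(z_j\ne z_l). \tag{12}$$
Indeed, nothing changes when $z_j=z_l$. Otherwise the two moves produce the patterns $00$ and $11$, while $z$ and $\sigma z$ have the patterns $01$ and $10$.

The swap permutes the coordinates of $\phi$, so the signed matrix $N'$ of $\sigma z$ has $\det N'=\det N$. By AM–GM, the first term of (12), which equals $\operatorname{tr}(N^{-1}N')-d$, is nonnegative. Moreover, $\Pr(z_j\ne z_l)\ge\operatorname{Var}(z_j-z_l)\ge1/P$. Lemma 8 therefore gives
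$$b_{jl}\le P/k. \tag{13}$$

*Positive correlations.* Since $p_{jl}\le1$, inequality (13) implies $H_{jl}\le-1/4$ for all $j\ne l$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. So every entry of $\Sigma$ is nonnegative. The identity $(H\Sigma)_{jl}=0$ gives
$$H_{jj}\Sigma_{jl}=\sum_{t\ne j}(-H_{jt})\Sigma_{tl}\ge\Sigma_{ll}/4 ,$$
and hence $\Sigma_{jl}\ge1/P$.

*Resampling a coordinate.* Set $z_j$ to one with probability $p_j$ and to zero otherwise. The expected increase is $-\sum_{l\ne j}b_{jl}\Sigma_{jl}$, and by Lemma 8 it is at most $P/k$. By (13), every term $b_{jl}\Sigma_{jl}$ is at most $P/k$. Every term is therefore also at least $-P/k$. Since $\Sigma_{jl}\ge1/P$, we conclude that $|b_{jl}|\le P/k$.

The moves $z_j\leftarrow1$ and $z_j\leftarrow0$ now give $(1-p_j)a_j\le P/k$ and $-p_ja_j\le P/k$. Since $p_j(1-p_j)=\Sigma_{jj}\ge1/P$, we get $|a_j|\le P/k$. Finally, $\mathbb E\kappa_N(z)=d$ gives the bound on $a_0$. ∎

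## 4. Instances with Bad Local Optima

We now prove Theorem 4. Each factor has *long* and *short* levels. A small number of long runs supply information in almost all directions. Each remaining direction is supplied only by short runs. No single exchange improves a short run, even when it is repeated many times, although changing all its coordinates would.

Fix $r\ge3$. Asymptotic notation refers to $\ell\to\infty$, with constants depending on $r$. Set
$$V=\mathbb F_2^\ell,\qquad n=2^\ell,\qquad g=n/2,\qquad\mu=2^{-r}\ell^2 .$$
We call the elements of $V^r$ *cells*. Let $T$ be a subspace of $\{\alpha\in V^r:\sum_j\alpha_j=0\}$ of codimension $\lceil5\log_2\ell\rceil$. Then $|T|=\Theta(n^{r-1}/\ell^5)$, and distinct cells of $T$ differ in at least two coordinates.

**Lemma 10** *For large $\ell$, there are $\ell^2$ boxes $B_b=\prod_jU_{bj}$, with sides $U_{bj}=\{v\in V:\langle\lambda_{bj},v\rangle=a_{bj}\}$, such that:*

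1. *No box meets $T$.*
2. *Uniformly over $\alpha\notin T$, the number $c(\alpha)$ of boxes containing $\alpha$ is $(1+o(1))\mu$.*
3. *For each $j$, any three of the vectors $\lambda_{bj}$ are linearly independent.*

**Proof** Choose the boxes independently. For each box, take $(\lambda_j)_j$ uniformly from $T^\perp$, and take uniform bits $(a_j)_j$ subject to $\sum_ja_j=1$.

For $\alpha\in T$ we have $\sum_j\langle\lambda_j,\alpha_j\rangle=0$, which gives part 1. For $\alpha\notin T$ this sum is a uniform bit, so $\alpha$ lies in the box with probability $2^{-r}$. By Chernoff's bound, $|c(\alpha)/\mu-1|>\ell^{-1/4}$ has probability $e^{-\Omega(\ell^{3/2})}$. A union bound over the $2^{r\ell}$ cells gives part 2 with probability $1-o(1)$.

The space $T^\perp$ contains every vector $(\lambda,\dots,\lambda)$, so each $\lambda_j$ is uniform in $V$. Hence part 3 fails with probability $O(\ell^6/n)$. ∎

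**The model.** We introduce an extra index $*$ to carry the intercept. In each side $U_{bj}$, replace one element by $*$, choosing different elements for different $b$. Call the new sides $\tilde U_{bj}$ and their products $\tilde B_b$. The levels of factor $j$ are the following vectors in $\mathbb R^{V\cup\{*\}}$.

- *Long levels.* For each $b$, take the rows of a Hadamard matrix of order $g$ whose columns are indexed by $\tilde U_{bj}$, with column $*$ all ones. Extend these rows by zeros.
- *Short levels.* Take $e_*\pm2e_v$ for all $v\in V$.

Let $F_j$ be spanned by the coordinate functions. It has dimension $n+1$, and coordinate $*$ is the constant function. Let $\mathcal A$ contain all subsets of $[r]$. We use the basis $\phi(x)=x_1\otimes\dots\otimes x_r$, so $d=(n+1)^r$. From now on, cells may also have coordinates equal to $*$.

**The design.** For each $b$, include the $g^r$ *long runs* whose levels all come from box $b$. For each $\alpha\in T$ and each of the $2^r$ sign patterns, include $w=\lfloor g^{r-1}/10^r\rfloor$ copies of the *short run* $(e_*\pm2e_{\alpha_j})_j$. Since $r\ge3$,
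$$k=\ell^2g^r+2^rw|T|=\Theta(n^{2r-2}/\ell^5)=\Theta(d^{2-2/r}/\log^5d).$$

The matrix $X$ is diagonal. Box $b$ contributes $g^r$ to each cell of $\tilde B_b$. The short runs at $\alpha$ contribute $W:=8^rw$ to cell $\alpha$, and otherwise contribute only to cells containing $*$. The replacements remove a cell from at most $r$ boxes. A cell containing $*$ lies in at least as many modified boxes as any cell obtained by filling in its stars, and the stars can be filled in so as to avoid $T$. Hence
$$X_{\alpha\alpha}=W\ \ (\alpha\in T),\qquad X_{\alpha\alpha}\ge(1-o(1))\mu g^r\ \ (\alpha\notin T),\qquad |T|/W=O(\ell^{-5}). \tag{14}$$

**Lemma 11** *For large $\ell$, no exchange increases $\det X$.*

**Proof** [Theorem 4] The design is nonsingular by (14), and it is a local optimum by Lemma 11. Its objective satisfies
$$(\det X)^{1/d}\le\frac{\operatorname{tr}X}{d}\le\frac{\ell^2g^{2r}+5^rk}{d}=O(\ell^2d).$$
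For comparison, take each short run once, repeat each long run $\lfloor k/(2\ell^2g^r)\rfloor$ times, and fill the remaining budget arbitrarily. The resulting information matrix dominates a diagonal matrix whose entries are $\Omega(k)$ outside $T$ and at least one on $T$. Since $|T|/d\le1/n$, this gives $(\det X_{\rm opt})^{1/d}=\Omega(k)$. The efficiency of our design is therefore $O(\ell^2d/k)$. ∎

**Proof** [Lemma 11] Let $y$ be obtained from a run $x$ by changing coordinate $j$. By (1), it suffices in each case to show either $\tau(y)\le\tau(x)$ or directly that the determinant ratio is at most one.

*Case 1: $x$ is a short run at $\alpha$.* Then $\tau(x)\ge4^r/W$. Reversing a sign leaves $\tau$ unchanged, because $X$ is diagonal. Every other level has absolute value at most one at index $\alpha_j$. Furthermore, $\alpha$ is the only cell of $T$ on which $\phi(y)$ can be nonzero, and $|\phi(y)|^2\le5^{r-1}g$. Using (14) and $W\le0.8^rg^{r-1}$, we get
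$$\tau(y)\le\frac{4^{r-1}}W+\frac{5^{r-1}g}{g^r}\le\Big(\frac14+\frac15\Big)\frac{4^r}W<\tau(x).$$

In the remaining cases, $x$ is a long run from box $b$. For a box $B$ with sides of size $g$, define
$$A(B)=g^{-r}\sum_{\alpha\in B\setminus T}\frac1{c(\alpha)}=\frac{1+o(1)}{\mu}.$$
If all levels of a run are long, its feature vector is $\pm1$ on a modified box $\tilde B$ and zero elsewhere. Only an $O(\ell^2/n)$ fraction of the cells of $B$ or $\tilde B$ contain $*$ or a replaced element. By (14), the run has
$$\tau=A(B)+O(\ell^{-5})=A(B)+o(\mu^{-2}). \tag{15}$$

*Case 2: the new level is short.* Then $\tau(y)\le5/g+4|T|/W=O(\ell^{-5})<\tau(x)$.

*Case 3: the new level comes from the same box.* Then $\tau(y)=\tau(x)$.

*Case 4: the new level comes from a box $b'\ne b$.* Let $B'$ be $B_b$ with its $j$th side replaced by $U_{b'j}$. For $B\in\{B_b,B'\}$, let $\mathbb E_B$ denote the uniform average over $B$. We use the identity
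$$\frac1c=\frac2\mu-\frac c{\mu^2}+\frac{(c-\mu)^2}{\mu^2c}.$$
The set $T$ occupies an $O(1/n)$ fraction of $B$, so Lemma 10 gives
$$A(B)=\frac2\mu-\frac{\mathbb E_Bc}{\mu^2}+(1+o(1))\frac{\mathbb E_B(c-\mu)^2}{\mu^3}+O(1/n). \tag{16}$$

Write $c=\mathbf 1_{B_b}+\mathbf 1_{B_{b'}}+c_0$. By part 3 of Lemma 10, the indicators that make up $c_0$ have mean $2^{-r}$ and are pairwise independent, under both $\mathbb E_{B_b}$ and $\mathbb E_{B'}$. So $c_0$ has the same mean $\mu+O(1)$ and the same variance $O(\mu)$ on the two boxes. The two values of $\mathbb E_B(c-\mu)^2$ are therefore $O(\mu)$, and they differ by $O(\sqrt\mu)$.

The mean of $\mathbf 1_{B_b}+\mathbf 1_{B_{b'}}$ is $1+2^{-r}$ on $B_b$ and $\frac12+2^{1-r}$ on $B'$. Thus $\mathbb E_{B_b}c-\mathbb E_{B'}c\le1/2$. By (15) and (16),
$$\tau(y)-\tau(x)\le\big(\tfrac12+o(1)\big)\mu^{-2}.$$

The supports of $\phi(x)$ and $\phi(y)$ share $(\frac12+o(1))g^r$ cells, none of which lies in $T$. So $|\phi(x)^\top K\phi(y)|\le(\frac12+o(1))/\mu$. The determinant ratio (1) is then
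$$1+\big(\tau(y)-\tau(x)\big)-\tau(x)\tau(y)+\big(\phi(x)^\top K\phi(y)\big)^2\le1+\frac{\frac12-1+\frac14+o(1)}{\mu^2}<1 .$$
This completes the last case. ∎
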